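# Learning of Dynamical Systems under Separated Attacks: An Entropy Threshold and the Sharp Separation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum-of-norms estimator for a linear system whose state is hit by attacks of unrestricted size, and ask how far apart the attacks must be for recovery to hold regardless of their values. The answer is governed by a causal form of the self-decomposable amplitude, and through it by the topological entropy of the system. A finite separation suffices whenever the entropy is below one bit, and this threshold is sharp in every dimension. For systems of order $n\ge 1/\epsilon$ with entropy at most $1-\epsilon$, the worst-case separation is of order exactly $n^2/(\epsilon\log(2/\epsilon))$. Under Gaussian inputs and for fixed $\epsilon$, the null space property holds after $O(n^2(n+m))$ samples, with no dependence on the conditioning of the system, even if the attacker knows all future inputs.

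## I. INTRODUCTION

An attack on the state of a dynamical system corrupts one transition and then remains in the regressors. Feng and Lavaei [2] proposed to identify such a system by minimizing the sum of the residual norms, and studied attacks that are spaced in time. Feng, Yalcin and Lavaei [1] related recovery to a null space property (NSP). They certified it through the *self-decomposable amplitude*, which measures the coefficients needed to express the attacked regressors through the others. For a contractive system under linear feedback attacks, their analysis allows $O(\sqrt T)$ attacks in $T$ steps.

That amplitude is computed from data which the attacker has already shaped. In this paper, we ask which systems keep it below one for *all* attack values, and how much time between attacks this takes.

The closest work is by Yalcin, Zhang, Lavaei and Arcak [3]. For scalar systems, they observed that the admissible pole modulus tends to 2 as the spacing grows. For order $n$, they stated an eigenvalue condition under which spacing $2n$ would cover a repeated stable pole. We show that the product of the unstable pole moduli takes the place of the scalar modulus, and that no spacing linear in $n$ is sufficient.

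Other guarantees allow much denser attacks, but take the attack times to be random and restrict the attack values by zero-mean, sub-Gaussian or non-degeneracy conditions [3]–[6]. The work [7] allows arbitrary values for nilpotent systems, using a regression on the inputs.

Our question also has a counterpart in approximation theory. For stable systems, the order $n^2$ corresponds to an inequality of Kós for exponential sums [8] and to a bound of Borwein, Erdélyi and Kós [11]. We use the Halász-type product construction from that literature, with the extremal polynomials of [10], as suggested by Denisov (see [9]). Shmerkin and Solomyak [12, Cor. 2.4] showed that a conjugation-symmetric family of points in the disk, whose moduli have product at least $1/2$, consists of zeros of an infinite $\{-1,0,1\}$ power series. This anticipates the one-bit threshold, but gives no finite horizon. Our main contribution is the finite-horizon bound for unstable systems and its sharp behavior near the threshold.

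Sections II and III give the notation and the problem. Sections IV and V relate the amplitude to exact and stable recovery. Section VI contains the main results, Section VII treats Gaussian inputs, and Section VIII gives an example. All proofs are in the appendix.

## II. NOTATIONS

For a matrix $D$, $\|D\|_{2,col}$ is the sum of the Euclidean norms of its columns, $D_S$ is the submatrix of columns indexed by $S$, and $\|D\|$ is the operator norm. For a real matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the Mahler measure and the topological entropy in bits are
$$M(A)=\prod_i\max(1,|\lambda_i|),\qquad h(A)=\log_2M(A).$$
Other logarithms are natural. The constant $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

## III. PROBLEM FORMULATION

Consider the system
$$x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The case $m=0$ is autonomous. Let $z_t=(x_t,u_t)$ and $\bar\Theta=[\bar A,\bar B]$, and let $X,Z,\bar D$ have columns $x_t,z_t,\bar d_t$ for $t<T$. We study the estimator of [1], [2] without constraints on the disturbance:
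$$\min_\Theta\ \sum_{t=0}^{T-1}\|x_{t+1}-\Theta z_t\|_2. \tag{1}$$
A solution is denoted by $\hat\Theta$ and its residual matrix by $\hat D$. The set of attack times is $S$. Outside $S$, the disturbance is noise.

**Definition 1.** The set $S$ is *$N$-separated* if every $t\in S$ satisfies $t\ge N$ and $S\cap[t-N,t-1]=\emptyset$.

**Definition 2.** The matrix $Z$ satisfies the *$(c,S)$-NSP* if $\|EZ_S\|_{2,col}\le c\|EZ_{S^c}\|_{2,col}$ for all $E\in\mathbb R^{n\times(n+m)}$.

When $Z$ has full row rank, this implies the strict NSP of [1] for every larger constant. If $c<1$, the inequality $\|\hat D\|_{2,col}\le\|\bar D\|_{2,col}$ and the triangle inequality give, as in [1, Thm. 2],
$$\|(\hat\Theta-\bar\Theta)Z_{S^c}\|_{2,col}\le\frac{2}{1-c}\|\bar D_{S^c}\|_{2,col},\qquad \|\hat D-\bar D\|_{2,col}\le2\frac{1+c}{1-c}\|\bar D_{S^c}\|_{2,col}. \tag{2}$$

We now restrict the self-decomposition of [1] to the preceding $N$ states and require it to hold on every free trajectory.

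**Definition 3.** A vector $\gamma\in\mathbb R^N$ is a *certificate* for $A$ if $A^N=\sum_{j=1}^N\gamma_jA^{N-j}$. The *causal amplitude* $\xi_N(A)$ is the least value of $\|\gamma\|_\infty$ over certificates, or $\infty$ if there is none.

The amplitude is the value of a linear program and depends only on the minimal polynomial of $A$. It is nonincreasing in $N$, since certificates can be padded with zeros.

## IV. THE NOISELESS CASE

Suppose that $\bar d_t=0$ for $t\notin S$. Apart from the borderline value 1, the amplitude decides whether (1) withstands all separated attacks.

**Theorem 1.**

a) *Let $m=0$ and $\xi_N(\bar A)<1$. For every $N$-separated $S$, every $x_0$ and all attack values, $X$ satisfies the $(\xi_N(\bar A),S)$-NSP. Hence $\hat D=\bar D$, and $\bar A$ is the unique solution of (1) if $X$ has full row rank.*

b) *Let $N\ge n$ and $\xi_N(\bar A)>1$. Fix any $\bar B$, any $x_0$, any input sequence and any $\tau\in[N,T-N-2]$. There is an attack at the two times $\tau$ and $\tau+N+1$ for which $\bar\Theta$ is not a solution of (1).*

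Part b) is a failure of the estimator. For exact autonomous data and $N\ge n$, every state outside the span of its predecessors starts an attack-free step, so the data do determine $\bar D$. With noise, however, the amplitude limits every estimator.

## V. THE NOISY CASE

**Theorem 2.** *Let $m=0$.*

a) *In the setting of Theorem 1a, let $X$ have full row rank and let $\xi_N(\bar A)<c<1$. Then (2) holds when any sufficiently small noise is added outside $S$.*

b) *Let $T=N+1$ and $S=\{N\}$. Suppose that an estimator, which may know $S$, satisfies $\|\hat D-\bar D\|_{2,col}\le C_0\|\bar D_{S^c}\|_{2,col}$ for all systems near $A$, all initial states and all small disturbances. Then $C_0\ge1+\xi_N(A)$.*

Part b) adapts the instance optimality argument of [14]. Together with (4) below, it shows that a noise gain independent of $n$ requires a separation of order $n^2$, whichever estimator is used.

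## VI. SATISFACTION OF NSP

The first result bounds the amplitude through the Mahler measure alone.

**Theorem 3.** *Let $A\in\mathbb R^{n\times n}$ and $c>0$, and let $q,K$ be positive integers such that*
$$\log\frac{1+c}{M(A)}\ \ge\ \frac{\pi^2n}{8q}+\frac{n}{2K}\log\Big(1+\frac2c\Big). \tag{3}$$
*Then $A$ has a certificate of length $nq+K$ with $\|\gamma\|_\infty\le c$ and $\|\gamma\|_1\le c(K+\sqrt{nq})$. In particular,*
$$\lim_{N\to\infty}\xi_N(A)\le M(A)-1 .$$
*If the characteristic polynomial of $A$ is $z^n-M$ with $M\ge1$, then $\xi_N(A)>M-1$ for every $N$.*

Thus every system with $h(A)<1$ is protected by a finite separation. The system with characteristic polynomial $z^n-2$ has $h(A)=1$ and is protected by none, although its spectral radius is only $2^{1/n}$.

For $0<\epsilon\le1$, let $N^*(n,\epsilon)$ be the least $N$ such that $\xi_N(A)<1$ for all $A\in\mathbb R^{n\times n}$ with $h(A)\le1-\epsilon$. Theorem 3 gives $N^*=O(n^2/\epsilon)$. The true order is smaller by a logarithm.

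**Theorem 4.** *There are absolute constants $C_1,C_2>0$ such that, for all $0<\epsilon\le1$ and $n\ge1/\epsilon$,*
$$C_1\frac{n^2}{\epsilon\log(2/\epsilon)}\ \le\ N^*(n,\epsilon)\ \le\ C_2\frac{n^2}{\epsilon\log(2/\epsilon)} .$$
*For spectral radius at most one, $0.19\,n^2<N^*(n,1)\le2n^2+8n$. The Jordan block $J_n$ with eigenvalue 1 satisfies*
$$\xi_N(J_n)\ge\frac{3n^4}{8\pi^2N^2}. \tag{4}$$

The lower bounds come from matrices with amplitude strictly above one, as needed in Theorem 1b.

The logarithm has the following source. Near the threshold, a dangerous response must resemble a geometric train of spikes with some period $k$, which uses $k$ unstable poles. A chain of integrators can imitate one of these poles at no cost in entropy, saving about $1/k$ bits. The imitation must be accurate to a power of $1/k$, and this is possible for about $n^2k/\log k$ steps.

## VII. A PROBABILISTIC MODEL

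We keep the Gaussian inputs and noise of [1], and remove the restrictions on the attack values.

**Assumption 1.** The vectors $u_t\sim\mathcal N(0,\sigma^2I_m)$ and $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are all independent, with $\sigma>0$, and $\bar d_t=w_t$ for $t\notin S$. Either $\sigma_w>0$, or $\sigma_w=0$ and $(\bar A,\bar B)$ is controllable.

The initial state, the set $S$ and the attack values may depend on the entire sequence $(u_t,w_t)$. Given a certificate $\gamma\in\mathbb R^N$ for $\bar A$, let $\Lambda=1+\|\gamma\|_1$. Let $\Sigma$ be the covariance of $z_t-\sum_j\gamma_jz_{t-j}$ in the absence of attacks.

**Theorem 5.** *Under Assumption 1, $\Sigma\succ0$. Let $0<\alpha\le1/(4N+4)$, $0<\eta<1$ and $T\ge C(n+m+\log(1/\eta))/\alpha$. With probability at least $1-\eta$, the following holds simultaneously for all $N$-separated $S$ with $|S|\le\alpha T$, all $x_0$ and all attack values. The matrix $Z$ has full row rank and satisfies the $(c,S)$-NSP with*
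$$c=\|\gamma\|_\infty+C\Lambda\alpha\sqrt{\log(1/\alpha)} .$$
*If $c<1$, every solution of (1) satisfies*
$$\|(\hat\Theta-\bar\Theta)\Sigma^{1/2}\|\le\frac{8\Lambda}{1-c}\cdot\frac{\|\bar D_{S^c}\|_{2,col}}{T}.$$

Hence $\xi_N(\bar A)<1$ remains sufficient with inputs, for a positive fraction of attacks, and Theorem 1b gives the converse. The next statement needs only separation.

**Corollary 1.** *For each $\epsilon\in(0,1]$ there is an integer $C_\epsilon$ with the following property. Let Assumption 1 hold, let $h(\bar A)\le1-\epsilon$, and let $T\ge CC_\epsilon n^2(n+m+\log(1/\eta))$. With probability at least $1-\eta$, the $(1-\epsilon/4,S)$-NSP holds for all $C_\epsilon n^2$-separated attacks. On this event, $\hat\Theta=\bar\Theta$ if $\sigma_w=0$.*

**Remark 1.** If a feedback term $Fx_t$ is added to the Gaussian input, an invertible change of regressors replaces $\bar A$ by $\bar A+\bar BF$. A controller therefore does not need to stabilize the plant to secure the NSP. It is enough to bring the closed-loop entropy below one bit.

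## VIII. A NUMERICAL EXAMPLE

Take $n=4$ and $N=8$. At $j=0,\dots,8$, the cubic $(2-j)(5-j)(8-j)$ has the values
$$80,\ 28,\ 0,\ -10,\ -8,\ 0,\ 8,\ 10,\ 0 .$$
By Lemma 1 below, the companion matrix of $(z-1)^4$ has $\xi_8\ge80/64$. By continuity, $\xi_8>1$ also for companion matrices with distinct eigenvalues slightly below 1. The proof of Theorem 1b then defeats (1) with $x_0=0$, $T=13$ and attacks at times 0 and 9.

The eigenvalue condition of [3, Prop. 2] for spacing 9 reads $56\le70$ in the limit, so it holds for these matrices. Its span condition holds by the Cayley–Hamilton theorem. That proposition, as stated in the arXiv version, therefore needs an additional hypothesis.

## IX. CONCLUSION

Against separated attacks of arbitrary size, the sum-of-norms estimator is reliable for all systems with less than one bit of entropy. For $n\ge1/\epsilon$, the worst-case separation is determined up to absolute constants. The exact constants, and the sharp order when $n$ is much smaller than $1/\epsilon$, remain open.

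## APPENDIX

### A. Preliminaries

A *response* of $A$ is a sequence $y_j=a^\top A^{N-j}v$, $0\le j\le N$, with $a,v\in\mathbb R^n$. The index runs backward in time. For a companion matrix or a Jordan block, every real solution of the characteristic recurrence, read backward, is a response.

**Lemma 1.** *A compact convex set $\Gamma\subset\mathbb R^N$ contains a certificate if and only if $y_0\le\max_{\gamma\in\Gamma}\sum_{j\ge1}\gamma_jy_j$ for every response. Moreover, $1/\xi_N(A)$ is the minimum of $\sum_{j\ge1}|y_j|$ over responses with $y_0=1$.*

*Proof.* Necessity is clear. For sufficiency, choose $v$ whose annihilating polynomial is the minimal polynomial of $A$. Then $\gamma$ is a certificate exactly when $A^Nv=\sum_j\gamma_jA^{N-j}v$, and the separating hyperplane theorem applies. Taking $\Gamma$ to be a cube gives the second claim. The minimum is attained because the responses with this $v$ form a linear space. ∎

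A *Schur function* is an analytic function on the open unit disk with modulus at most 1. For $f=\sum_if_iz^i$, we write $\|f\|_p$ for the $\ell_p$ norm of its **coefficients** and $\|f\|_{H^\infty}$ for its supremum on the disk. Parseval's identity gives $\|f\|_2\le\|f\|_{H^\infty}$.

Let $L$ be the left shift, so that $(f(L)y)_t=\sum_if_iy_{t+i}$. Finite sequences are extended by zeros. We use the standard bounds
$$\|f(L)y\|_p\le\|f\|_p\|y\|_1,\qquad\|f(L)y\|_\infty\le\|f\|_2\|y\|_2,\qquad\|f(L)y\|_2\le\|f\|_{H^\infty}\|y\|_2 .$$

Put $e_t=\|L^ty\|_2$, so that $e_t^2=|y_t|^2+e_{t+1}^2$. If $f_0=1$, Cauchy–Schwarz gives $|y_t|\le(\|f\|_2^2-1)^{1/2}e_{t+1}+|(f(L)y)_t|$. Hence
$$e_t\le\|f\|_2\,e_{t+1}+|(f(L)y)_t|. \tag{5}$$
When $e_{t+1}>0$, we also have the identity
$$e_t-e_{t+1}=\theta(e_t/e_{t+1})\,|y_t|,\qquad\theta(s)=\sqrt{\frac{s-1}{s+1}}, \tag{6}$$
where $\theta$ is increasing.

**Lemma 2.** *For each $A$ and $q\ge1$, there is a polynomial $P$ such that $(P(L)y)_t=0$ for all responses $y$ and all $0\le t\le N-nq$. It has the form $P=\phi\psi/(\phi(0)\psi(0))$, where $\phi,\psi$ are Schur functions, $\psi$ has no zeros in the open disk, and*
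$$\phi(0)=1/M(A),\qquad\psi(0)\ge e^{-\pi^2n/(8q)} .$$

*Proof.* By [10] (see also [9, Sec. 1]), the least value of $\|H\|_{H^\infty}$ over polynomials of degree at most $q$ with $H(0)=1$ and $H(1)=0$ is
$$s_q=\sec^{q+1}\frac{\pi}{2(q+1)}.$$
The product formula for the cosine gives $\log s_q\le\frac{\pi^2}{8}\frac{q+1}{q(q+2)}\le\frac{\pi^2}{8q}$. A minimizer $H=(1-z)H_1$ has no zero $b$ in the open disk, since replacing $1-z/b$ by $1-\bar bz$ would reduce its norm.

For each eigenvalue $\lambda$, let $\lambda^*=\lambda$ if $|\lambda|\le1$ and $\lambda^*=1/\bar\lambda$ otherwise. Counting multiplicities, set
$$P=\prod_\lambda(1-\lambda z)H_1(\lambda^*z),\qquad\psi=\prod_\lambda\frac{H(\lambda^*z)}{s_q},\qquad\phi=\prod_{|\lambda|>1}\frac{1-\lambda z}{|\lambda|(1-\lambda^*z)} .$$
The function $\phi$ is a Blaschke product. The characteristic polynomial of $A$ divides $z^{nq}P(1/z)$, so the Cayley–Hamilton theorem gives the annihilation. ∎

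### B. Proof of Theorem 1

a) Let $\gamma$ be an optimal certificate. For $t\in S$, the preceding $N$ steps are attack-free, so $x_t=\sum_j\gamma_jx_{t-j}$. The windows $[t-N,t-1]$ are disjoint subsets of $S^c$. Summing the triangle inequality gives the NSP, and (2) gives recovery.

b) Choose a response $y_j=a^\top\bar A^{N-j}v$ with $y_0=1>\sum_{j\ge1}|y_j|$. The vector $b=\bar A^{N+1}v$ is nonzero, because $\ker\bar A^{N+1}=\ker\bar A^N$ for $N\ge n$.

Set $\bar d_\tau=Rv$ and $\bar d_{\tau+N+1}=-Rb$. This adds $R\bar A^iv$ to $x_{\tau+1+i}$ for $0\le i\le N$ and changes no other state. The cost of $\bar\Theta$ is $R\|v\|_2+R\|b\|_2$. The cost of $[\bar A-ba^\top,\bar B]$ is
$$R\|v\|_2+R\|b\|_2\sum_{j\ge1}|y_j|$$
plus a term bounded in $R$. This is smaller for large $R$. ∎

### C. Proof of Theorem 2

a) By Theorem 1a, $X_{S^c}$ has full row rank. The best NSP constant is therefore continuous at $X$, and stays below $c$ under small noise.

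b) Take the data $x_t=A^tv$. They are generated by $A$ without disturbances, so the estimator returns $\hat D=0$. They are also generated by $A-ba^\top$, for small $b\ne0$, with disturbances $b\,y_{N-t}$, where $y_j=a^\top A^{N-j}v$. Hence $\sum_{j\ge0}|y_j|\le C_0\sum_{j\ge1}|y_j|$ for every response, and Lemma 1 applies. ∎

### D. Proof of Theorem 3

Let $N=nq+K$, $\rho=1+c$ and $r=\theta(\rho)^{1/K}$. If $y$ is a response of $A$, then $\tilde y_j=r^jy_j$ is a response of $A/r$, and $M(A/r)\le r^{-n}M(A)$. By (3), the polynomial of Lemma 2 for $A/r$ satisfies $\|P\|_2\le\rho$.

With $e_t=\|L^t\tilde y\|_2$, inequality (5) gives $e_t\le\rho e_{t+1}$ for $0\le t\le K$. By (6), $e_t-e_{t+1}\le\theta(\rho)|\tilde y_t|$ for these $t$. Summing over $1\le t\le K$ and using $r^K=\theta(\rho)$,
$$e_1\le\theta(\rho)\sum_{t=1}^K|y_t|+e_{K+1}\le\theta(\rho)\Big[\sum_{t=1}^K|y_t|+\Big(\sum_{t>K}y_t^2\Big)^{1/2}\Big].$$
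Also $|y_0|\le\sqrt{\rho^2-1}\,e_1$, and $\sqrt{\rho^2-1}\,\theta(\rho)=c$. Lemma 1 now gives a certificate with $|\gamma_j|\le c$ for $j\le K$ and $\sum_{j>K}\gamma_j^2\le c^2$. Both norm bounds follow, and letting $q,K\to\infty$ gives the limit.

For $z^n-M$, a certificate satisfies $1=\sum_j\gamma_j\lambda^{-j}$ at every root $\lambda$. Averaging over the roots gives $1=\sum_{1\le i\le N/n}\gamma_{in}M^{-i}$, so $\|\gamma\|_\infty>M-1$. ∎

### E. Proof of Theorem 4: lower bounds

For an integer $d\ge1$, put $R=N/d^2$ and define the Jackson kernel
$$F(t)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^4,\qquad t=N\sin^2\vartheta .$$
It is a polynomial in $t$ of degree $2d-2$, with $F(0)=1$. On $[0,N]$,
$$0\le F(t)\le\min(1,R^2/t^2),\qquad1-F(t)\le4t/R, \tag{7}$$
where the last bound follows from Markov's polynomial inequality applied to $F-1/2$.

For $d=\lceil n/2\rceil$, the sequence $F(j)$ is a response of $J_n$, and $\sum_{j=1}^NF(j)\le\pi^2R^2/6$. This proves (4), and hence $\xi_N(J_n)>1$ for $N\le0.19n^2$. It also proves the general lower bound when $\epsilon$ is bounded away from zero.

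We may therefore assume that $k=\lfloor1/(2\epsilon)\rfloor$ exceeds a large absolute constant. Note that $n\ge2k$. Define $\lambda>1$ by $\lambda^k=2+1/(2k)$, and let $A$ be the companion matrix of
$$(z-1)^{n-k+1}\,\frac{z^k-\lambda^k}{z-\lambda}.$$
Its entropy is $(1-1/k)\log_2(2+1/(2k))\le1-1/(2k)\le1-\epsilon$. Set $N=\lfloor n^2k/(100\log k)\rfloor$.

We claim that some real polynomial $p$ of degree at most $n/2$ satisfies
$$\sum_{t=0}^N|p(t)-\lambda^{-t}|\le\tfrac13. \tag{8}$$
Given the claim, with $\omega=e^{2\pi i/k}$, the sequence
$$y_t=\frac1k\sum_{l=1}^{k-1}(\lambda\omega^l)^{-t}+\frac{p(t)}k=\lambda^{-t}\mathbf 1\{k\mid t\}+\frac{p(t)-\lambda^{-t}}k$$
is a response of $A$. It satisfies
$$|y_0|-\sum_{t=1}^N|y_t|\ge\frac1{2k+1}-\frac1{3k}>0.$$
Thus $\xi_N(A)>1$, as required.

To prove (8), we first truncate a Chebyshev expansion, as in [13]. Note that $1/(2k)\le\log\lambda\le1/k$. Let $b=\frac N2\log\lambda$, and let $Y$ be the difference of two independent Poisson variables of mean $b/2$. For $t=N(1-\cos\varphi)/2$,
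$$\lambda^{-t}=e^{-b(1-\cos\varphi)}=\mathbb E\cos(Y\varphi).$$
The function $p_1(t)=\mathbb E[\cos(Y\varphi)\mathbf 1\{|Y|\le n/4\}]$ is a polynomial of degree at most $n/4$. For $|s|\le1$ we have $\mathbb Ee^{sY}=e^{b(\cosh s-1)}\le e^{bs^2}$. For large $k$ we may take $s=n/(8b)\le1$, which gives
$$|p_1(t)-\lambda^{-t}|\le2e^{-n^2/(64b)}\le2k^{-3}\qquad\text{on }[0,N].$$

Next take $d=\lfloor\sqrt N/(10k)\rfloor$. For large $k$ we have $d\ge1$, $2d\le n/4$ and $100k^2\le R\le400k^2$. Set $p=p_1F$. By (7), the sum in (8) is at most
$$2k^{-3}(1+2R)+\frac4R\sum_{t\ge0}t\lambda^{-t}\le\frac{1602}k+\frac{16k^2}R\le\frac13 .\qquad∎$$

### F. A rigidity lemma

In the setting below, the argument of Appendix D would give $M\ge2-O(\kappa)$. The lemma gains a logarithm.

**Lemma 3.** *Let $\kappa>0$ be smaller than an absolute constant. Let $y$ be a real sequence with $y_0=1$ and $\sum_{t\ge1}|y_t|\le1$. Let $\phi,\psi$ be Schur functions with $\phi(0)=1/M>0$ and $\psi(0)\ge e^{-\kappa}$, where $\psi$ has no zeros in the open disk. If $\|(\phi\psi)(L)y\|_2\le\kappa^3$, then*
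$$M\ge2-C\kappa/\log(1/\kappa).$$

*Proof.* Assume $M\le2$. Write $\beta=\kappa/\log(1/\kappa)$, $e_t=\|L^ty\|_2$ and $\ell_t=\|L^ty\|_1$.

*Step 1: $y$ is nearly sparse.* The function $f=\phi\psi/(\phi(0)\psi(0))$ satisfies $\|f\|_2\le2e^\kappa$ and $\|f(L)y\|_2\le3\kappa^3$. Let $\tau$ be the first index with $e_\tau<\kappa^2$. By (5),
$$e_t\le\rho e_{t+1}\quad(t<\tau),\qquad\rho=\frac{2e^\kappa}{1-3\kappa}.$$
In particular, $e_1\ge3^{-1/2}-O(\kappa)$. Put $\theta_0=\theta(\rho)=3^{-1/2}+O(\kappa)$. By (6), the slacks
$$s_t=\theta_0|y_t|-(e_t-e_{t+1})=\big(\theta_0-\theta(e_t/e_{t+1})\big)|y_t|$$
are nonnegative for $t<\tau$. Therefore
$$0\le\sum_{1\le t<\tau}s_t+\theta_0\ell_\tau=\theta_0\ell_1-e_1+e_\tau\le O(\kappa). \tag{9}$$
It follows that $e_1=3^{-1/2}+O(\kappa)$. Summing the slacks from $t$ onward also gives
$$\ell_t=O(e_t+\kappa)\qquad(0\le t\le\tau), \tag{10}$$
the case $t=0$ being trivial.

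Let $I=\{t<\tau:e_t\ge\frac32e_{t+1}\}$. Then $0\in I$ and $|I|=O(\log(1/\kappa))$. For the other $t<\tau$ we have $s_t\ge|y_t|/10$. Hence (9) gives $\sum_{t\notin I}|y_t|=O(\kappa)$.

*Step 2: $y$ nearly repeats itself.* Let $k\ge1$ maximize $|y_k|$, and put $\mu=y_k$. Since $e_1^2\le|\mu|\le e_1$, we have $0.3\le|\mu|\le0.6$. Since $s_k=O(\kappa)$, we have $e_k/e_{k+1}=2+O(\kappa)$.

For both $t=0$ and $t=k$, the sequence $v=L^{t+1}y/y_t$ therefore satisfies
$$\|v\|_2^2=\tfrac13+O(\kappa),\qquad\sum_{i\ge0}f_{i+1}v_i=-1+O(\kappa^3).$$
As $\sum_{i\ge1}|f_i|^2\le3+O(\kappa)$, expanding the square gives $\sum_i|3v_i+f_{i+1}|^2=O(\kappa)$. The two sequences $v$ are thus within $O(\sqrt\kappa)$ of each other in $\ell_2$.

Consequently $g=L^ky-\mu y$ has $\|g\|_2=O(\sqrt\kappa)$. Outside $I\cup(I-k)$, its $\ell_1$ norm is $O(\kappa)$. Therefore
$$\|g\|_1=O\big(\sqrt{\kappa\log(1/\kappa)}\big)=O(\kappa^{0.45}). \tag{11}$$

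*Step 3: inverting $\psi$ at most roots of $z^k=\mu$.* Denote these roots by $\zeta_1,\dots,\zeta_k$. If $U\ge0$ is harmonic in the disk, its average over rotations by $k$-th roots of unity is a harmonic function of $z^k$. Harnack's inequality then gives
$$\frac1k\sum_jU(\zeta_j)\le\frac{1+|\mu|}{1-|\mu|}U(0)\le4U(0).$$

Call $\zeta_j$ *bad* if $|\psi(\zeta_j)|<\kappa^{0.05}$. Taking $U=-\log|\psi|$ shows that the fraction of bad roots is at most $80\beta$. Taking $U=1-\operatorname{Re}\psi\ge\frac12|1-\psi|^2$ gives $\frac1k\sum_j|1-\psi(\zeta_j)|^2\le8\kappa$.

Every polynomial $V$ of degree less than $k$ satisfies, by discrete Fourier inversion and $|\mu|\ge1/4$,
$$\|V\|_\infty\le\frac4k\sum_j|V(\zeta_j)|,\qquad\|V\|_2^2\le\frac{16}k\sum_j|V(\zeta_j)|^2. \tag{12}$$
Let $Q$ have degree less than $k$, vanish at the bad roots, and equal $1/\psi-1$ at the others. Then $\|Q\|_2=O(\kappa^{0.45})$.

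We have $\|\psi-1\|_2^2\le2\kappa$. Since $1-\psi$ has nonnegative real part, Carathéodory's coefficient inequality gives $\|\psi-1\|_\infty\le2\kappa$. Thus $F=(\psi-1)(1+Q)$ satisfies
$$\|F\|_\infty\le2\kappa+\sqrt{2\kappa}\,\|Q\|_2=O(\kappa^{0.95}),\qquad\|F\|_2\le\sqrt{2\kappa}+2\|Q\|_2=O(\kappa^{0.45}).$$

Define $W_i=\sum_{l\ge0}\mu^lF_{i+(l+1)k}$. Then $W$ obeys the same two bounds, and $W_{i-k}-\mu W_i=F_i$ for $i\ge k$. Hence
$$G:=\psi(1+Q)=1+Q+F=1+V+(z^k-\mu)W$$
for a polynomial $V$ of degree less than $k$. This polynomial has modulus at most 2 at the bad roots and vanishes at the others. By (12), $\|V\|_\infty=O(\beta)$ and $\|V\|_2^2=O(\beta)$.

*Step 4: an improved energy ratio.* Let
$$y'=G(L)y=y+V(L)y+W(L)g.$$
Fix $t$ with $e_t\ge\kappa^{0.1}$. By (10) and (11), $\ell_t=O(e_t)$ and
$$\|L^t(y'-y)\|_\infty=O(\beta e_t+\kappa^{1.4})=O(\beta e_t),$$
$$\|L^t(y'-y)\|_2^2=O(\beta e_t^2+\kappa^{1.8})=O(\beta e_t^2).$$
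Expand the squared norms and bound the cross terms by $2\ell_t\|L^t(y'-y)\|_\infty$. Since $e_t\le3e_{t+1}$, we obtain
$$\|L^ty'\|_2=(1+O(\beta))e_t,\qquad\|L^{t+1}y'\|_2=(1+O(\beta))e_{t+1}.$$

The entries of $\phi(L)y'=(1+Q)(L)\,(\phi\psi)(L)y$ are at most $2\kappa^3$ in modulus. Applying (5) to $M\phi$ and $y'$ therefore gives
$$e_t\le\rho'e_{t+1}\quad\text{whenever }e_t\ge\kappa^{0.1},\qquad\rho'=M+C\beta .$$

If $\rho'\ge2$, we are done. Otherwise, let $\tau'$ be the first index with $e_{\tau'}<\kappa^{0.1}$. Sum (6), using the ratio bound 2 before $\tau'$ and the ratio bound $\rho$ from $\tau'$ to $\tau$. By (10),
$$e_1\le3^{-1/2}(\ell_1-\ell_{\tau'})+\theta_0\ell_{\tau'}+\kappa^2\le3^{-1/2}+O(\kappa^{1.1}).$$
Thus $\rho'^2\ge e_0^2/e_1^2=1+e_1^{-2}\ge4-O(\kappa^{1.1})$, and $M\ge2-O(\beta)$. ∎

### G. Proof of Theorem 4: upper bounds

For $M(A)=1$, take $q=2n$ and $K=8n$ in Theorem 3. Since $(\pi^2+\log3)/16<\log2$, condition (3) holds for some $c<1$. Hence $N^*(n,1)\le2n^2+8n$.

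For general $\epsilon$, condition (3) holds with
$$c=2^{1-\epsilon/2}-1\le1-\epsilon/2,\qquad q=K=\lceil7n/\epsilon\rceil. \tag{13}$$
This proves the upper bound when $\epsilon$ is bounded away from zero.

For small $\epsilon$, let $c_1$ be a small absolute constant and set
$$\kappa=c_1\epsilon\log(1/\epsilon),\qquad q=\lceil2n/\kappa\rceil,\qquad N=2nq,\qquad r=\kappa^{3/(nq)} .$$
This $N$ has the required order. Since $n\ge1/\epsilon$, we have $\log r^{-n}\le2\epsilon\kappa\log(1/\kappa)$. For small $\epsilon$, every $A$ with $h(A)\le1-\epsilon$ therefore satisfies
$$M(A/r)\le2^{1-\epsilon/2}\le2-\epsilon/2 .$$

Suppose that $\xi_N(A)\ge1$. By Lemma 1, some response has $y_0=1\ge\sum_{j\ge1}|y_j|$. The damped sequence $\tilde y_j=r^jy_j$ has the same two properties. Take $\phi,\psi$ from Lemma 2 for $A/r$, so that $\psi(0)\ge e^{-\kappa}$. The sequence $(\phi\psi)(L)\tilde y$ vanishes at all indices $t\le nq$. Hence
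$$\|(\phi\psi)(L)\tilde y\|_2\le\|L^{nq+1}\tilde y\|_2\le\kappa^3 .$$
For small $\epsilon$, Lemma 3 gives $M(A/r)\ge2-2Cc_1\epsilon$. This is a contradiction if $c_1<1/(4C)$. ∎

### H. Proof of Theorem 5 and Corollary 1

For $t\ge N$, let $r_t$ be the value of $z_t-\sum_j\gamma_jz_{t-j}$ on the attack-free trajectory. The certificate cancels the dependence on $x_{t-N}$. Thus $r_t$ is a fixed linear function of $(u_s,w_s)_{t-N\le s\le t}$. On any attacked trajectory,
$$z_t-\sum_j\gamma_jz_{t-j}=r_t\qquad\text{whenever }S\cap[t-N,t-1]=\emptyset. \tag{14}$$

*Positivity of $\Sigma$.* Suppose that $(v_x,v_u)^\top r_t=0$ almost surely. The coefficient of $u_t$ gives $v_u=0$. If $\sigma_w>0$, the coefficient of $w_{t-1}$ gives $v_x=0$. Otherwise, the coefficients of $u_{t-1},\dots,u_{t-N}$ give successively $v_x^\top\bar A^i\bar B=0$ for $i<N$. The certificate extends this to all $i$, and controllability gives $v_x=0$.

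Hence $g_t=\Sigma^{-1/2}r_t$ is standard Gaussian in dimension $p=n+m$. These vectors are independent along any set of indices with gaps larger than $N$. The concentration tools used below can be found in [15].

*Attack times.* Fix an admissible $S$ and a choice of signs. With probability at least $1-e^{-a^2/2}$,
$$\Big\|\sum_{t\in S}\pm g_t\Big\|_2\le\sqrt{\alpha T}(\sqrt p+a).$$
There are at most $(2e/\alpha)^{\alpha T}$ signed sets. By a union bound, with probability at least $1-\eta/2$, all admissible $S$ and all unit vectors $v$ satisfy
$$\sum_{t\in S}|v^\top g_t|\le C\alpha T\sqrt{\log(1/\alpha)}. \tag{15}$$

*All times.* Let $\varphi(x)=\min(|x|,1)$, whose standard Gaussian mean $\bar\varphi$ exceeds $0.63$. Split $[N,T-1]$ into residue classes modulo $N+1$, of sizes $T_i$. Let $Y_i$ be the supremum over unit vectors $v$ of the sum of $\bar\varphi-\varphi(v^\top g_t)$ over class $i$.

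Symmetrization and contraction give $\mathbb EY_i\le2\sqrt{pT_i}$. The bounded differences inequality gives $\mathbb Ee^{s(Y_i-\mathbb EY_i)}\le e^{s^2T_i/8}$. By Hölder's inequality across the classes and a Chernoff bound, with probability at least $1-\eta/2$,
$$\sum_iY_i\le2\sqrt{p(N+1)T}+\sqrt{(N+1)T\log(2/\eta)/2}.$$
For a large enough $C$ in the condition on $T$, this implies
$$\sum_{t=N}^{T-1}\varphi(v^\top g_t)\ge T/2\qquad\text{for all unit vectors }v. \tag{16}$$

*The NSP.* Assume (15) and (16), and let $y_t=v^\top\Sigma^{-1/2}z_t$. At most $(N+1)|S|\le T/4$ windows $[t-N,t]$ meet $S$. Applying (14) to the remaining windows and using (16) gives
$$T/4\le\Lambda\sum_{t\notin S}|y_t|. \tag{17}$$
In particular, $Z$ has full row rank. Applying (14) at the attack times, and then (15) and (17), gives
$$\sum_{t\in S}|y_t|\le\|\gamma\|_\infty\sum_{t\notin S}|y_t|+\sum_{t\in S}|v^\top g_t|\le c\sum_{t\notin S}|y_t|.$$

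The resulting inequality holds for every linear functional of $z_t$. Apply it to $a^\top Ez_t$ and average over a standard Gaussian vector $a$ to obtain the NSP. Inequality (17) also gives
$$\|EZ_{S^c}\|_{2,col}\ge\frac{T}{4\Lambda}\|E\Sigma^{1/2}\|.$$
Combining this with (2) proves the error bound.

For Corollary 1, use the certificate given by (13). It has $N=O(n^2/\epsilon)$, $\Lambda=O(n/\epsilon)$ and $\|\gamma\|_\infty\le1-\epsilon/2$. A $C_\epsilon n^2$-separated set has $|S|\le\alpha T$ with $\alpha=1/(C_\epsilon n^2)$. If $C_\epsilon$ is large enough, then $\alpha\le1/(4N+4)$ and $C\Lambda\alpha\sqrt{\log(1/\alpha)}\le\epsilon/4$ for every $n$, so Theorem 5 applies. ∎
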